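# The Regret of Replanning with a Fixed Trajectory Library on a Circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how small the regret of receding horizon replanning in a Gaussian Process field can be when the problem is fixed once and for all. The robot moves on a circle, its trajectories are rigid shapes with waypoints on that circle, and each reward is the sum of the field over the waypoints. The kernel is linear or squared exponential. Suppose the trajectories have $n$ distinct displacements, which satisfy a Diophantine condition that holds for almost every choice. We show that the UCB-Replanning algorithm of Sun et al. almost surely has cumulative regret at most $T^{1/2-1/(2n)+o(1)}$, a power of $T$ below what their analysis gives. For every $n\ge2$ we construct one such library on which no planner achieves a smaller exponent. This lower bound holds almost surely for the linear kernel, and with positive probability and in expectation for the squared exponential kernel. In particular, polylogarithmic regret is impossible even for a fixed library of four trajectories.

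## I. INTRODUCTION

A receding horizon planner repeatedly chooses one trajectory from a library, executes it, and chooses again from where it ends. Sun et al. [1] studied this loop when the rewards depend on an unknown field drawn from a Gaussian Process (GP). Their algorithm, UCB-Replanning, is compared with an oracle that knows the field and chooses at the states the robot actually visits. Their Theorem 3 states a polylogarithmic bound, if the regret is read as a sum over rounds, as it is in the proof. The inequality derived in that proof gives $\sqrt T$ times logarithmic factors.

The usual $\sqrt T$ lower bounds do not decide between these two rates for a given robot. They use a continuum of actions, an instance tuned to the horizon, or an adversary who supplies the options. A robot keeps the same finite library forever, and with finitely many fixed arms the Bayesian regret really is polylogarithmic. Replanning differs because each choice determines where the next choice is made. We show that this feedback alone can force polynomial regret: good choices keep returning the robot to states where two trajectories are almost tied.

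We work on a circle with additive rewards, and call the net displacement of a trajectory its *stride*. Among Diophantine libraries with $n\ge2$ strides, the worst regret exponent is exactly
$$\frac12-\frac1{2n}.$$
UCB-Replanning achieves it without modification (Theorem 5). One library of $2n$ trajectories forces it on every planner at all large horizons (Theorem 10). The lower bound holds almost surely on the event that the field has a single peak on the circle. This event has probability one for the linear kernel. For the squared exponential kernel its probability is positive, and tends to one as the circle shrinks. Thus the exponent $1/2$ can be improved for each Diophantine library, but no smaller exponent serves them all.

We end with a case study of self-similar libraries, whose optimal exponents we compute on the same event. For one library of four trajectories the exponent is $(1-D)/2\approx0.168$, where $D$ is the dimension of a Cantor set that attracts the oracle's path.

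## II. RELATED WORK

Three lines of work bear on our results: 1. regret bounds for GP and linear bandits, 2. margin conditions, and 3. interval translation maps.

**GP and linear bandits:** The analysis in [1] adapts that of GP-UCB [2], and we use the same confidence intervals. Bayesian lower bounds of order $\sqrt T$ are known with a continuum of actions [3], [4]. Recent lower bounds concern the worst case over a ball of a reproducing kernel Hilbert space [5], [6], or finite menus that may be chosen using the unknown parameter [7]. For a fixed finite set of arms, the Bayesian regret is polylogarithmic under regular priors [8], [9]. These results do not determine the regret when the menus are generated by the robot's own motion under one fixed library.

**Margin conditions:** The closest statistical work is that of Goldenshluger and Zeevi [10]. They consider i.i.d. covariates that fall within $\varepsilon$ of the decision threshold with probability $O(\varepsilon^D)$, where $D<1$, and prove that the minimax regret has order $T^{(1-D)/2}$. Our exponents have the same form for the same reason. However, a fixed distribution on the line can have mass much larger than $\varepsilon$ at arbitrarily small scales only around a null set of thresholds. In our examples the robot creates this concentration itself, wherever the threshold lies. We must also prove that it cannot profit by steering away.

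**Interval translation maps:** Boshernitzan and Kornfeld [11] found a piecewise translation of an interval with a Cantor attractor. Bruin and Troubetzkoy [12] placed it in a renormalizable family, which Bruin [13] extended to any number of branches; see [14] for recent work. The maps in Section V and their renormalization come from these papers, and we reprove what we need. The idea that Diophantine conditions limit how thin an attractor can be is credited in [12] to Boshernitzan. Our contribution is to realize these maps as oracle planners and to derive matching regret bounds.

## III. PRELIMINARIES

We use a special case of the model of [1]. The field $g$ on $\mathbb R^2$ is a centered GP with the linear kernel $\mathbf x^\top\mathbf x'$ or the squared exponential kernel $\exp(-|\mathbf x-\mathbf x'|^2)$. The state space is a circle of radius $r_0>0$ about the origin, parametrized by $\mathbb T=\mathbb R/\mathbb Z$. Other length scales amount to changing $r_0$. Write
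$$h(x)=g(r_0\cos2\pi x,\ r_0\sin2\pi x).$$
This is a smooth stationary GP with covariance $\sum_{\nu\in\mathbb Z}\kappa_\nu e^{2\pi i\nu(x-x')}$. For the linear kernel only $\kappa_{\pm1}$ are nonzero. For the squared exponential kernel, expanding $\exp(r_0^2(z+z^{-1}-2))$ in powers of $z$ gives
$$e^{-2r_0^2}\,\frac{r_0^{2|\nu|}}{|\nu|!}\le\kappa_\nu\le\frac{r_0^{2|\nu|}}{|\nu|!}.\tag{1}$$

A *library* consists of $K$ trajectories with $L\ge1$ segments each. Trajectory $k$ is a list of offsets $0=p_{k,0},p_{k,1},\dots,p_{k,L}$ in $\mathbb T$. From state $x$ its waypoints are $x+p_{k,j}$, so it is a rigid shape carried around the circle. Its *stride* is $p_{k,L}$ and its reward is
$$F_k(x)=\sum_{j=0}^L h(x+p_{k,j}).$$

The initial state $x_1$ is fixed. In round $t$ the robot picks $I_t$, observes $h$ at waypoints $0,\dots,L-1$ with independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$, and moves to $x_{t+1}=x_t+p_{I_t,L}$. A *planner* is any rule, possibly randomized, for choosing $I_t$ from the past. As in [1], regret is measured along the visited states:
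$$r_t=\max_kF_k(x_t)-F_{I_t}(x_t),\qquad R_T=\sum_{t=1}^Tr_t.$$
We write $R_T\le T^{\gamma+o(1)}$ for $\limsup\log R_T/\log T\le\gamma$, and $R_T\ge T^{\gamma-o(1)}$ for $\liminf\log R_T/\log T\ge\gamma$. Positive constants $c,C$ may change from line to line. They may depend on the fixed parameters of the problem, and a subscript marks dependence on the field.

Let $a=(a_1,\dots,a_n)$ list the distinct strides, and let $\|\cdot\|$ denote distance to the nearest integer. The library is *Diophantine* if for every $\omega>n$ there is $c>0$ with
$$\|m\cdot a\|\ge c\,|m|_1^{-\omega}\qquad\text{for all }m\in\mathbb Z^n\setminus\{0\}.$$
Almost every $a$ has this property, by the Borel–Cantelli lemma.

Finally, let $U$ be the event that $h'$ has exactly two zeros, so that $h$ has one peak and one trough.

**Lemma 1.** *For the linear kernel, $\Pr(U)=1$. For the squared exponential kernel, $\Pr(U)>0$ for every $r_0$, and $\Pr(U)\to1$ as $r_0\to0$.*

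The proof is in the appendix.

## IV. ALGORITHM

Let $\mu_t$ and $\sigma_t$ be the posterior mean and standard deviation of $h$ after $t$ rounds. Fix $\delta\in(0,1)$ and put $\beta_t=2\log\big((L+1)K\pi^2t^2/(6\delta)\big)$. In our setting, UCB-Replanning [1] chooses a $k$ that maximizes
$$\sum_{j=0}^L\big(\mu_{t-1}+\beta_t^{1/2}\sigma_{t-1}\big)(x_t+p_{k,j}).$$

### A. Analysis

In this section the library is Diophantine with $n$ strides. The first lemma says that no path returns to a short arc often.

**Lemma 2.** *Fix $\omega>n$. On any path, an arc of length $\eta$ is visited at most $1+Ct\eta^{1/\omega}$ times in any $t$ consecutive rounds.*

*Proof.* Two states $\ell\ge1$ rounds apart differ by $m\cdot a$ with $|m|_1=\ell$. If both lie in the arc, then $c\ell^{-\omega}\le\eta$. ∎

The observations are therefore spread out. The smoothness of the kernel then gives accuracy on the whole circle, including parts the robot never visits.

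**Lemma 3.** *Uniformly over all paths, $\sup_x\sigma_t(x)\le t^{-1/2+o(1)}$. For the linear kernel the bound is $Ct^{-1/2}$.*

The proof is in the appendix. The next lemma shows that mistakes are small and occur only near ties.

**Lemma 4.** *There is a deterministic sequence $\varepsilon_T=T^{-1/2+o(1)}$, equal to $C\sqrt{\log T/T}$ for the linear kernel, such that the following hold almost surely for UCB-Replanning.*

*(a) For all large $T$, $r_t\le\varepsilon_T$ whenever $T\le t<2T$.*

*(b) There is a finite nonempty set $Z\subset\mathbb T$, depending on $h$, such that $r_t>0$ implies $\operatorname{dist}(x_t,Z)\le C_hr_t$.*

*Proof.* Part (a) follows the argument of [1], [2]. Given the past, the inequality $|h-\mu_{t-1}|\le\beta_t^{1/2}\sigma_{t-1}$ fails at some waypoint of round $t$ with probability at most $(L+1)Ke^{-\beta_t/2}=O(t^{-2})$. So it fails in only finitely many rounds. In every other round, the choice of $I_t$ gives $r_t\le2(L+1)\beta_t^{1/2}\sup_x\sigma_{t-1}(x)$. Now apply Lemma 3.

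For (b), each difference $\Delta=F_k-F_{k'}$ is a smooth stationary centered GP. If its variance is zero, it vanishes identically. Otherwise we use Bulinskaya's lemma [15, Ch. 1]: a process with $C^1$ paths on a compact interval and uniformly bounded one-point densities almost surely has no point where it and its derivative both vanish. Thus $\Delta$ has finitely many zeros, all simple.

Let $Z$ be a finite nonempty set containing the zeros of all the nonzero differences. Each of these satisfies $|\Delta(x)|\ge c_h\operatorname{dist}(x,Z)$, and a positive $r_t$ is the value of one of them at $x_t$. ∎

**Theorem 5.** *For either kernel and every Diophantine library with $n\ge1$ strides, UCB-Replanning almost surely satisfies*
$$R_T\le T^{\frac12-\frac1{2n}+o(1)}.$$

*Proof.* Fix $\omega>n$. By Lemmas 2 and 4, for large $T$ the regret in rounds $[T,2T)$ is at most
$$\varepsilon_T\,|Z|\,\big(1+C_hT\varepsilon_T^{1/\omega}\big)=T^{\frac12-\frac1{2\omega}+o(1)}.$$
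Sum over dyadic $T$ and let $\omega$ decrease to $n$. ∎

Any power of $T$ here is due to steering. To see this, suppose the robot were carried along a path of the library fixed in advance, so that its choices affected only rewards and observations. Lemma 4 would still hold. Since $x_t$ would be independent of $h$, we would have $\Pr(0<r_t\le\varepsilon)\le C\varepsilon$. The sum of $r_t\mathbf 1\{r_t\le\varepsilon_T\}$ over $[T,2T)$ would then have mean at most $CT\varepsilon_T^2=T^{o(1)}$. Markov's inequality and Borel–Cantelli would give $R_T\le T^{o(1)}$ almost surely.

## V. A HARD LIBRARY

### A. Construction

Fix $n\ge2$ and integers $q_0,q_1,\ldots\ge3$. Consider the recurrence
$$y_{j+n+1}=q_jy_{j+1}+y_{j+n}-y_j\qquad(j\ge0).\tag{2}$$
It has a positive solution $(\alpha_j)$ with
$$\alpha_0=1,\qquad q_j<\alpha_j/\alpha_{j+1}<q_j+1.\tag{3}$$
To obtain one, choose $n+1$ consecutive positive terms far out whose ratios obey (3), and run (2) backwards:
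$$\alpha_j=q_j\alpha_{j+1}+(\alpha_{j+n}-\alpha_{j+n+1}).$$
The bracket lies in $(0,\alpha_{j+1})$, so the ratio bounds persist. Normalize $\alpha_0=1$ and pass to a subsequential limit as the starting index grows. The same identity shows that the inequalities remain strict.

The strides will be $\alpha_1,\dots,\alpha_n$. Partition $\mathbb T=[0,1)$ into the arcs
$$A_i=[\alpha_i,\alpha_{i-1})\quad(1\le i<n),\qquad A_n=[0,\alpha_{n-1}),$$
and define
$$S(u)=u-\alpha_i \bmod 1\qquad\text{for }u\in A_i.$$
Up to reflection, this is a map of Bruin's family [13]. If $u$ is the distance remaining to a landmark, $S$ takes the longest stride that does not overshoot it, or the shortest stride if they all do.

Put $w=\alpha_n<1/9$. Every $A_i$ is longer than $3w$. To the arc $A_i=[b,b')$ assign two *marks*, $b+w$ and $b'$. For each mark $p$ of $A_i$, the library contains the trajectory with offsets
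$$0,\quad \tfrac12+p,\quad(\alpha_j)_{1\le j\le n,\ j\ne i},\quad\alpha_i.\tag{4}$$
The shift by $1/2$ only keeps the waypoints distinct. We have $K=2n$ and $L=n+1$. The reward of (4) is $h(x+\frac12+p)$ plus a term common to all trajectories.

### B. Analysis

Let $N(\varepsilon)$ be the least $N$ such that any $N$ consecutive points of any $S$-orbit include a point of $[0,\varepsilon)$. We bound it by renormalization. Define $S_j$ on $[0,\alpha_j)$ by
$$S_j(u)=\begin{cases}u-\alpha_{j+i},&\alpha_{j+i}\le u<\alpha_{j+i-1},\quad 1\le i\le n,\\ u-\alpha_{j+n}+\alpha_j,&u<\alpha_{j+n}.\end{cases}$$
Let $(\tau_j)$ solve (2) with $\tau_0=0$ and $\tau_1=\dots=\tau_n=1$.

**Lemma 6** (cf. [12], [13]). *$S_j$ is the first return map of $S$ to $[0,\alpha_j)$. The return time is $\tau_{j+i}$ on branch $i\le n$, and $\tau_{j+n}-\tau_j$ on the last branch. Moreover,*
$$N(\alpha_j)\le1+\sum_{i\le j+n}\tau_i.$$

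*Proof.* We have $S_0=S$. For the inductive step, follow a point $u<\alpha_{j+1}$ under $S_j$. If $u\ge\alpha_{j+n}$, it returns to $[0,\alpha_{j+1})$ in one step. This gives the first $n-1$ branches of $S_{j+1}$.

If $u<\alpha_{j+n}$, then (2) gives $S_j(u)=u-\alpha_{j+n+1}+q_j\alpha_{j+1}$. The first branch now subtracts $\alpha_{j+1}$ until the point returns. This takes $q_j$ steps if $u\ge\alpha_{j+n+1}$, and $q_j-1$ steps otherwise. We obtain the last two branches of $S_{j+1}$, with return times
$$\tau_{j+n}-\tau_j+q_j\tau_{j+1}=\tau_{j+n+1}\qquad\text{and}\qquad\tau_{j+n+1}-\tau_{j+1}.$$

By (3), any point of $[0,\alpha_j)$ enters $[0,\alpha_{j+1})$ after at most $q_j$ uses of the first branch. This takes time at most $q_j\tau_{j+1}\le\tau_{j+n+1}$. Summing over levels proves the last claim. ∎

Next we show that the oracle follows $S$. On $U$, the superlevel sets of $h$ are arcs whose lengths vary continuously and strictly monotonically with the level. Hence there is a unique *phase* $\psi\in\mathbb T$ such that the *shape*
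$$H(y)=h(\psi+\tfrac12+y)$$
satisfies $\{H\ge H(0)\}=[0,w]$. We have $H(0)=H(w)$ and $H'(0)>0>H'(w)$.

Rotating $h$ preserves its law and its shape, and shifts its phase. So, given $U$ and $H$, the phase is uniform on $\mathbb T$. In the coordinate $u=\psi-x$, stride $\alpha_i$ sends $u$ to $u-\alpha_i$, and mark $p$ earns $H(p-u)$ plus the common term.

**Lemma 7.** *On $U$, a trajectory with stride $\alpha_i$ used at $u$ has regret at least $c_H\operatorname{dist}(u,A_i)$.*

*Proof.* We first show that if $u$ is interior to an arc $[b,b')$ of the partition, then every best mark belongs to that arc. The marks $b,\ b+w,\ b',\ b'+w$ are consecutive on the circle, and the middle two belong to the arc. The function $p\mapsto H(p-u)$ peaks at a point $p^*\in(u,u+w)\subset(b,b'+w)$. It has no other local maximum, so every best mark is one of two consecutive marks enclosing $p^*$. There are three cases.

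- If $p^*\in[b+w,b']$, both of these marks belong to the arc.
- If $p^*<b+w$, then $-w<b-u<0<b+w-u<w$. So $H(b+w-u)>H(0)>H(b-u)$.
- If $p^*>b'$, then $0<b'-u<w<b'+w-u<2w$. So $H(b'-u)>H(0)>H(b'+w-u)$.

This proves the claim. If instead $u=b$ is an endpoint, the best marks are exactly $b$ and $b+w$, and they belong to the two arcs that meet at $b$.

Now fix a mark of $A_i=[b,b')$. Its regret is continuous in $u$, and we have shown that it is positive outside the closure of $A_i$. If it vanishes at $u=b$, the mark is $b+w$. Its regret at $u=b-\eta$ is then at least
$$H(\eta)-H(w+\eta)=(H'(0)-H'(w))\eta+o(\eta).$$
If it vanishes at $u=b'$, the mark is $b'$. Its regret at $u=b'+\eta$ is then at least $H(w-\eta)-H(-\eta)$, which has the same expansion. Compactness finishes the proof. ∎

A planner need not follow the oracle, and it might accept some regret to stay away from ties. The next lemma covers every path. Fix $H$ and a sequence of $T$ choices, and let $R(\varphi)$ be the regret of this sequence when the phase is $\varphi$.

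**Lemma 8.** *If $\|\varphi-\varphi'\|=4\varepsilon$ with $0<\varepsilon<w/2$, then*
$$R(\varphi)+R(\varphi')\ge c_H\,\varepsilon\,\lfloor T/N(\varepsilon)\rfloor.$$

*Proof.* Let $u_t$ be the coordinate of $x_t$ for the phase midway between $\varphi$ and $\varphi'$. The coordinates for the two given phases are $u_t\pm2\varepsilon$. If round $t$ uses stride $\alpha_i$, call it *cheap* when both of these points are at distance less than $\varepsilon$ from $A_i$. By Lemma 7, any other round contributes at least $c_H\varepsilon$ to the sum.

In a cheap round, $A_i$ meets both $(u_t-3\varepsilon,u_t-\varepsilon)$ and $(u_t+\varepsilon,u_t+3\varepsilon)$. Its complement is an arc longer than $6\varepsilon$, so $[u_t-\varepsilon,u_t+\varepsilon]$ lies in the interior of $A_i$. Therefore $u_{t+1}=S(u_t)$. Also $u_t\notin[0,\varepsilon)$, because $0$ is an endpoint of the partition. Hence no $N(\varepsilon)$ consecutive rounds are all cheap. ∎

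A path with small regret would thus locate the phase more precisely than the observations allow.

**Lemma 9.** *Suppose $N(\varepsilon)\le C\varepsilon^{-D}$ for all $\varepsilon\in(0,1)$, where $0<D<1$. Then for every planner, almost surely on $U$,*
$$R_T\ge T^{(1-D)/2}(\log T)^{-6}\qquad\text{for all large }T.$$
*Also $\liminf_T\,\mathbb ER_T/T^{(1-D)/2}>0$.*

*Proof.* Condition on $U$ and $H$. Let $P_\varphi$ be the law of the first $T$ rounds, including the planner's randomness, when the phase is $\varphi$. Take an integer $1\le M\le\sqrt T$, and put
$$\eta=\frac1{M\sqrt T},\qquad\varphi_j=\varphi+j\eta\quad(1\le j\le M).$$
The distances between these phases lie in $[\eta,T^{-1/2}]$. For large $T$ we have $N(\eta/4)\le C(4T)^D\le T$. So Lemma 8 gives $R(\varphi_i)+R(\varphi_j)\ge2B$ for $i\ne j$, where
$$B=c_HT\eta^{1+D}=c_HT^{(1-D)/2}M^{-(1+D)}.$$
The events $E_j=\{R(\varphi_j)<B\}$ are therefore disjoint sets of histories.

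Changing the phase from $\varphi$ to $\varphi_j$ moves the conditional mean of each observation by at most $\|H'\|_\infty T^{-1/2}$. A Gaussian likelihood ratio with mean shift $d$ has second moment $e^{d^2/\sigma^2}$. Conditioning successively on the $LT$ observations gives
$$\mathbb E_\varphi\Big[\Big(\frac{dP_{\varphi_j}}{dP_\varphi}\Big)^2\Big]\le V:=\exp\big(L\|H'\|_\infty^2/\sigma^2\big).$$
Two applications of Cauchy–Schwarz now yield
$$\frac1M\sum_jP_{\varphi_j}(E_j)\le\frac1M\sum_j\sqrt{V\,P_\varphi(E_j)}\le\sqrt{V/M}.$$
Integrating over uniform $\varphi$, we obtain
$$\Pr\big(R_T<c_HT^{(1-D)/2}M^{-(1+D)}\ \big|\ U,H\big)\le\sqrt{V/M}.\tag{5}$$

Take $T=2^\ell$ and $M=\ell^3$. The right side of (5) is summable in $\ell$. The first claim follows from Borel–Cantelli, the monotonicity of $R_T$, and $3(1+D)<6$. For the second, take $M=\lceil4V\rceil$ in (5), and apply Fatou's lemma and Lemma 1. ∎

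We can now prove the main theorem.

**Theorem 10.** *For every $n\ge2$ there is a Diophantine library with $n$ strides, $2n$ trajectories and $n+1$ segments with the following property. For either kernel, every $r_0,\sigma>0$ and every planner,*
$$R_T\ge T^{\frac12-\frac1{2n}-o(1)}\quad\text{almost surely on }U,\qquad\text{and}\qquad\mathbb ER_T\ge T^{\frac12-\frac1{2n}-o(1)}.$$

*Proof.* Use the library (4) with $q_j=j+3$, and put $Y_j=2^j(j!)^{1/n}$. Since
$$\frac{q_jY_{j+1}+Y_{j+n}+Y_j}{Y_{j+n+1}}\le\frac{j+3}{4(j+2)}+\frac12+\frac18\le1,$$
every solution of (2) is $O(Y_j)$. By (3), $\log(1/\alpha_j)\sim j\log j$. Hence
$$Y_{j+n}=\alpha_j^{-1/n+o(1)},\qquad\alpha_{j+1}=\alpha_j^{1+o(1)}.\tag{6}$$
Lemma 6 gives $N(\alpha_j)\le CY_{j+n}$, so $N(\varepsilon)\le\varepsilon^{-1/n-o(1)}$. Both lower bounds follow from Lemma 9 by letting $D$ decrease to $1/n$.

It remains to check the Diophantine condition. Let $\boldsymbol\alpha=(1,\alpha_1,\dots,\alpha_n)$. Let $v_j\in\mathbb Z^{n+1}$ solve (2) with $v_0,\dots,v_n$ the standard basis. Then $v_j\cdot\boldsymbol\alpha=\alpha_j$ and $|v_j|_1\le CY_j$, and any $n+1$ consecutive $v_j$ form a basis.

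Given a nonzero $m\in\mathbb Z^{n+1}$, we can replace one of $v_j,\dots,v_{j+n}$ by $m$ to get the rows of a nonsingular integer matrix. Replacing its first column by the product of the matrix with $\boldsymbol\alpha$ preserves the determinant. Expanding along that column gives
$$1\le C\,|m\cdot\boldsymbol\alpha|\,Y_{j+n}^{\,n}+C\,|m|_1\,\alpha_jY_{j+n}^{\,n-1}.$$
By (6), $\alpha_jY_{j+n}^{n-1}=\alpha_j^{1/n+o(1)}$. Choose the first $j$ for which the second term is at most $1/2$. Then $|m\cdot\boldsymbol\alpha|\ge cY_{j+n}^{-n}>0$. As $|m|_1\to\infty$, (6) gives $\alpha_j=|m|_1^{-n+o(1)}$, and so $|m\cdot\boldsymbol\alpha|\ge|m|_1^{-n-o(1)}$. This implies the Diophantine condition. ∎

Theorems 5 and 10 together show that on this library UCB-Replanning satisfies $\log R_T/\log T\to\frac12-\frac1{2n}$ almost surely on $U$, and that no planner has a smaller exponent.

## VI. CASE STUDY: SELF-SIMILAR LIBRARIES

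The number of strides determines the worst exponent, but individual libraries can have smaller ones. Take $q_j=q\ge3$ constant, and let
$$P(z)=z^{n+1}-z^n-qz+1.$$
We have $P(0)>0$, $P(1/q)<0$, $P(1)<0$ and $P(q)>0$. By Descartes' rule, $P$ has exactly two positive roots, $\lambda\in(0,1/q)$ and $\rho\in(1,q)$. The sequence $\alpha_j=\lambda^j$ satisfies (2) and (3). Put
$$D=\frac{\log\rho}{\log(1/\lambda)}\in(0,1).$$

**Theorem 11.** *For integers $n\ge2$ and $q\ge3$, the library (4) with $\alpha_j=\lambda^j$ is Diophantine, and the following hold for either kernel.*

*(a) For every planner, almost surely on $U$, $R_T\ge T^{(1-D)/2}(\log T)^{-6}$ for all large $T$.*

*(b) For UCB-Replanning, almost surely on $U$, $R_T\le T^{(1-D)/2+o(1)}$. For the linear kernel, $R_T\le T^{(1-D)/2}\log T$ for all large $T$.*

The proof is in the appendix. Part (b) needs more than Lemma 2, because it uses the fact that the planner agrees with the oracle away from ties.

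For $n=2$ and $q=3$ we have $\lambda\approx0.3111$ and $\rho\approx2.1701$. The four trajectories have offsets
$$(0,\tfrac12,\lambda^2,\lambda),\quad(0,\tfrac12+\lambda+\lambda^2,\lambda^2,\lambda),\quad(0,\tfrac12+\lambda^2,\lambda,\lambda^2),\quad(0,\tfrac12+\lambda,\lambda,\lambda^2).$$
The oracle follows the map of Boshernitzan and Kornfeld, whose attractor has Hausdorff dimension $D\approx0.6635$ [11], [12]. In a linear field the optimal regret exponent of this library is therefore almost surely $(1-D)/2\approx0.168$.

## VII. CONCLUSION

For additive rewards on a circle, the worst regret exponent over fixed Diophantine libraries with $n\ge2$ strides is $\frac12-\frac1{2n}$, and UCB-Replanning attains it. The polylogarithmic cumulative rate stated in [1] is out of reach of every planner, and the exponent $1/2$ given by its proof is the smallest that holds for all fixed libraries. Our hard libraries are finely tuned, and we make no lower bound claim about typical ones. We also leave open the exponent for non-Diophantine strides and for state spaces of higher dimension.

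## APPENDIX

### A. Proof of Lemma 1

For the linear kernel, $h$ is almost surely a nonzero sinusoid of frequency one.

For the squared exponential kernel, write $h(x)=\xi+A\cos2\pi(x-\theta)+h_2(x)$, where $h_2$ collects the frequencies $|\nu|\ge2$. The amplitude $A$ is Rayleigh with scale $\sqrt{2\kappa_1}$ and is independent of $h_2$. The critical points of a cosine are nondegenerate, so $U$ holds whenever $\|h_2\|_{C^2}<c_0A$, for an absolute constant $c_0>0$. By (1),
$$\mathbb E\|h_2\|_{C^2}\le C_0\sum_{\nu\ge2}\nu^2\sqrt{\kappa_\nu}<\infty,$$
with $C_0$ absolute. Since $A$ is unbounded, $\Pr(U)>0$. As $r_0\to0$, this sum is $O(r_0^2)$ while $\sqrt{\kappa_1}\sim r_0$. So $\Pr(U)\to1$. ∎

### B. Proof of Lemma 3

We first prove a Remez-type inequality by the classical method of logarithmic potentials. The claim is that for every real trigonometric polynomial $f$ of degree at most $M$, where $1\le M\le t/4$,
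$$\|f\|_\infty^2\le\frac{e^{CM}}t\sum_{s=1}^tf(x_s)^2.\tag{7}$$

Assume $f\ne0$. With $z=e^{2\pi ix}$, factor $f(x)=Az^{-M}\prod_l(z-z_l)$, where there are at most $2M$ factors. Put
$$d_l(x)=\frac{|z-z_l|}{1+|z_l|}\in[0,1].$$
Since $\|f\|_\infty\le|A|\prod_l(1+|z_l|)$, we have $|f(x)|\ge\|f\|_\infty\prod_ld_l(x)$.

The set $\{d_l<\eta\}$ lies in an arc of length $C\eta$. This is trivial for $\eta\ge1/3$. For $\eta<1/3$ the set is empty unless $|z_l|<2$, and then $|z-z_l|<3\eta$ on it.

For each $l$, discard one round $s$ that minimizes $d_l(x_s)$. At least $t/2$ rounds remain. By Lemma 2 with $\omega=n+1$, at most $Ct\eta^{1/\omega}$ of them have $d_l(x_s)<\eta$. Summing over the remaining rounds,
$$\sum_s\log\frac1{d_l(x_s)}\le\int_0^\infty Cte^{-v/\omega}\,dv=C\omega t.$$
So the geometric mean of $|f(x_s)|$ over these rounds is at least $e^{-CM}\|f\|_\infty$. The inequality of arithmetic and geometric means gives (7).

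Now let $\|f\|_\kappa^2=\sum_\nu|\hat f_\nu|^2/\kappa_\nu$ be the squared norm of the reproducing kernel Hilbert space. The robot has observed $h$ at $x_1,\dots,x_t$, and dropping its other observations can only increase the posterior variance. The variational formula for that variance gives
$$\sigma_t(x)\le\sup\Big\{|f(x)|:\ \|f\|_\kappa^2+\sigma^{-2}\sum_{s\le t}f(x_s)^2\le1\Big\}.$$
Choose $M$ with $\sum_{|\nu|>M}\kappa_\nu\le1/t$. We may take $M=1$ for the linear kernel, and $M=O(\log t/\log\log t)$ otherwise, by (1).

Let $f$ be admissible in the supremum, and let $f_M$ be its Fourier truncation at degree $M$. Cauchy–Schwarz gives $\|f-f_M\|_\infty\le t^{-1/2}$, and hence $\sum_sf_M(x_s)^2\le(\sigma+1)^2$. By (7), $\|f\|_\infty\le e^{CM}t^{-1/2}$ for large $t$, which proves the lemma. ∎

### C. Proof of Theorem 11

*Return times.* By the proof of Lemma 6, the return times of the $n+1$ branches change from one level to the next by the nonnegative linear map
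$$(t_1,\dots,t_{n+1})\mapsto\big(t_2,\dots,t_n,\ t_{n+1}+qt_1,\ t_{n+1}+(q-1)t_1\big).$$
The equation $P(\rho)=0$ says that $\rho^n-q=(q-1)/(\rho-1)$. So $(1,\rho,\dots,\rho^{n-1},\rho^n-q)$ is a positive eigenvector with eigenvalue $\rho$. Hence all return times at level $j$ lie between $c\rho^j$ and $C\rho^j$. Lemma 6 gives $N(\varepsilon)\le C\varepsilon^{-D}$, and Lemma 9 proves (a).

*Arithmetic.* For real $q>3$ we have $|z^{n+1}-z^n+1|<|qz|$ on the unit circle. By Rouché's theorem, $P$ has one root inside that circle and $n$ outside. For $q=3$, a root on the circle would force $z^{n+1}=-z^n=1$, hence $z=-1$ and $P(z)=6$, a contradiction. So the count persists at $q=3$ by continuity.

A nonconstant monic integer factor of $P$ that does not vanish at $\lambda$ would have constant term $\pm1$ and all its roots outside the unit circle. This is impossible, so $P$ is irreducible.

We now use Garsia's separation argument [16]. Let $G\in\mathbb Z[z]$ have degree at most $J$ and coefficients at most $B$ in absolute value, with $G(\lambda)\ne0$. The product of $G$ over the roots of $P$ is a nonzero integer. Each root $\lambda'\neq\lambda$ satisfies $|G(\lambda')|\le CB|\lambda'|^J$, and the moduli of these $n$ roots have product $1/\lambda$. Therefore
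$$|G(\lambda)|\ge cB^{-n}\lambda^J.\tag{8}$$
Taking $J=n$ shows that the library is Diophantine.

*Displacements along an orbit.* We claim that for all $u\in[0,1)$ and $\ell\ge1$,
$$S^\ell(u)-u=G(\lambda)\tag{9}$$
for some $G\in\mathbb Z[z]$ with coefficients bounded by $C$ and degree at most $\log_\rho\ell+C$.

Let $J$ be the largest $j$ such that the segment $u,\dots,S^\ell(u)$ visits $[0,\lambda^j)$ at least twice. The bound on return times gives $c\rho^J\le\ell$. For $j\le J$, let $s_j$ and $s_j'$ be the first and last times of such a visit. Cut the segment into the pieces $[s_j,s_{j+1}]$ and $[s'_{j+1},s'_j]$ for $j<J$, together with $[s_J,s_J']$.

A piece of level $j$ is an $S_j$-orbit segment with at most one point in $[0,\lambda^{j+1})$. An $S_j$-orbit has at most $q$ consecutive points outside that interval. So each level contributes at most $2q$ steps of $S_j$. Each step has displacement $-\lambda^{j+i}$ with $1\le i\le n$, or $\lambda^j-\lambda^{j+n}$. Their sum has coefficients at most $2q(n+1)$ and degree at most $J+n$. This proves (9).

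*Proof of (b).* Work on $U$ and put $u_t=\psi-x_t$. Add to the set $Z$ of Lemma 4 the $n$ states whose coordinate $u$ is an endpoint of the partition. Let $T$ be large and let $\eta=C_h\varepsilon_T$, with $C_h$ from Lemma 4(b). Call a round $t\in[T,2T)$ *close* if $\operatorname{dist}(x_t,Z)\le\eta$. In every other round of this range, $r_t=0$ and $u_t$ is interior to an arc, so $u_{t+1}=S(u_t)$ by Lemma 7.

Among any $|Z|+1$ successive close rounds, two rounds $t<t'$ are close to the same point of $Z$. Thus $\|u_{t'}-u_t\|\le2\eta$. The path between them consists of at most $|Z|$ single strides and at most $|Z|$ segments of $S$-orbits. By (9),
$$u_{t'}-u_t\equiv G(\lambda)\pmod1,$$
where $G\in\mathbb Z[z]$ has coefficients at most $C|Z|$ and degree at most $\log_\rho(t'-t)+C$.

Subtract from $G$ the integer nearest to $G(\lambda)$. This integer is $O(|Z|)$, so the coefficient bound persists, and now $|G(\lambda)|\le2\eta$. Also $G(\lambda)\ne0$, since a Diophantine library never revisits a state. By (8) and $\lambda=\rho^{-1/D}$,
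$$2\eta\ge c_h(t'-t)^{-1/D}.$$
So any $|Z|+1$ successive close rounds span at least $c_h\eta^{-D}$ rounds. The regret in $[T,2T)$ is therefore at most $C_h\varepsilon_T(1+T\varepsilon_T^D)$. This is $T^{(1-D)/2+o(1)}$ in general, and at most $C_hT^{(1-D)/2}(\log T)^{(1+D)/2}$ for the linear kernel. Since $D<1$, summing over dyadic $T$ proves (b). ∎
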